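\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sto}{\mathrm{sto}}
\newcommand{\obl}{\mathrm{obl}}
\newcommand{\ada}{\mathrm{ad}}
\newcommand{\CR}{\mathrm{CR}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}
\renewcommand{\epsilon}{\varepsilon}

\title{The Limits of Follow-the-Regularized-Leader in Linear Bandits:\\ Polynomial Suboptimality and Competitive Analysis}
\author{Claude}
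\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With full information, follow-the-regularized-leader (FTRL) with a suitable regularizer is minimax optimal for every symmetric online linear optimization problem. We show that under bandit feedback it can be suboptimal by a polynomial factor. For the union of $m$ orthogonal $k$-dimensional balls, we determine the minimax regret up to logarithmic factors for all $m$, $k$ and horizons $T$. When $k=m^2$ and the dimension is $d=mk$, it is $d^{2/3}\sqrt T$ against oblivious adversaries and $d^{5/6}\sqrt T$ against adaptive ones, even though the comparator is fixed in advance. Stability-penalty bounds apply to both adversaries, so no regularizer or learning rate makes them reach the first rate. The loss is not only in the analysis. After one coordinate is added, FTRL with any centered regularizer, any constant learning rate and any moderately bounded unbiased estimator suffers the second rate on an oblivious sequence. The optimal rate is attained by a different method, which we call \textit{sketch-and-pool}. Finally, over all symmetric action sets, the largest ratio between the numbers of rounds needed to learn against the two adversaries is $\sqrt d$, up to logarithmic factors.
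\end{abstract}

\section{Introduction}
Most algorithms for adversarial bandits are instances of \textit{follow-the-regularized-leader} (FTRL). Consider a linear bandit with action set $\cA\subseteq\re^d$, written in terms of rewards. In round $t$, FTRL draws an action whose mean is
\begin{align}\label{eq:FTRL}
x_t\in\argmax_{x\in\cX}\Big\{\sum_{s<t}\ip{x}{\hat\theta_s}-\frac1{\eta_t}\psi(x)\Big\},
\end{align}
where $\cX$ is the convex hull of $\cA$, $\hat\theta_s$ estimates the reward vector, $\psi$ is a convex regularizer, and $\eta_t$ is a learning rate. With $1/\eta_0=0$, its analysis gives a regret bound of the form
\begin{align}\label{eq:SP}
R_T\lesssim\E\Big[\underbrace{\sum_{t\le T}\eta_tz_t}_{\text{stability}}+\underbrace{\sum_{t\le T}\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)h_t}_{\text{penalty}}\Big],
\end{align}
where $z_t$ measures the variance of the estimate and $h_t$ the range of the regularizer.

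\citet{ito2024} treated the choice of $\eta_t$ by competitive analysis. For non-increasing $h_t$, their rule minimizes the sum in \eqref{eq:SP} up to a constant factor. One of their applications is a best-of-both-worlds algorithm for $K$-armed linear bandits with adversarial regret $O(\sqrt{dT\log K})$. Their benchmark, however, is the best value of \eqref{eq:SP}. A more basic question is whether this benchmark, with the best regularizer and estimator, is close to the regret of the best algorithm.

There is good reason to expect that it is. With full information, FTRL is minimax optimal up to a universal constant for all symmetric action and loss sets \citep{srebro2011,gatmiry2024}. With partial feedback, it matches the bounds obtained from the information ratio \citep{lattimore2021}, and it is optimal up to factors involving the logarithm of the number of actions \citep{foster2022}. For large action sets, those factors are polynomial in $d$.

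This paper answers the question negatively for oblivious adversaries, which fix the reward vectors before the game. Further related work, and the sources of our techniques, are discussed in Appendix~\ref{sec:related}.

\subsection{Main contribution}
Split $\re^d$ into $m$ blocks of $k$ coordinates, where $m,k\ge2$. Let $\cA_{m,k}$ consist of the vectors of Euclidean length at most one that are supported on a single block. Its convex hull is the unit ball of the group-lasso norm. We write $R_T^\sto\le R_T^\obl\le R_T^\ada$ for the minimax regret in stochastic, oblivious and adaptive environments. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log(dT)$.

\begin{table}[t]
\centering
\caption{Regret on $\cA_{m,k}$ for $T\ge mk^{5/2}$, up to logarithmic factors. In the third row the action set has one extra coordinate.}
\label{tab:main}
\begin{tabular}{llcc}
\toprule
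Quantity & Reference & General $m,k$ & $k=m^2$\\
\midrule
Upper bound $\sqrt{dT\log K}$ on a net & \citet{bubeck2012} & $\sqrt{mk^2T}$ & $d^{5/6}\sqrt T$\\
Minimax, adaptive & Theorem~\ref{thm:rate} & $\sqrt{mk^2T}$ & $d^{5/6}\sqrt T$\\
Lower bound for FTRL, oblivious & Theorem~\ref{thm:FTRL} & $\sqrt{mk^2T}$ & $d^{5/6}\sqrt T$\\
\midrule
Minimax, oblivious or stochastic & Theorem~\ref{thm:rate} & $\sqrt{(mk^{3/2}+k^2)T}$ & $d^{2/3}\sqrt T$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:rate}
On $\cA_{m,k}$, for every $T\ge1$, both $R_T^\obl$ and $R_T^\sto$ are
\[
\tilde\Theta\Big(\min\Big\{T,\ k\sqrt T+\min\big\{d^{1/3}T^{2/3},\sqrt{mk^{3/2}T}\big\}\Big\}\Big),
\qquad\text{whereas}\qquad
R_T^\ada=\tilde\Theta\big(\min\{T,k\sqrt{mT}\}\big).
\]
\end{theorem}

The main part is the oblivious upper bound. As Table~\ref{tab:main} shows, it improves the coefficient of $\sqrt T$ by a power of the dimension. To our knowledge, no polynomial gap between $R_T^\obl$ and $R_T^\ada$ was known for linear bandits.

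We next ask how large the gap can be. Fix $\epsilon\in(0,1/16)$. Let $N^\obl(\cA)$ be the least $T$ with $R^\obl_T\le\epsilon T$, and define $N^\sto$ and $N^\ada$ likewise. The \textit{competitive ratio} $\CR(\cA)=N^\ada(\cA)/N^\obl(\cA)$ compares the best guarantee that holds against adaptive adversaries with the best one against oblivious adversaries.

\begin{theorem}\label{thm:CR}
The supremum of $\CR(\cA)$ over symmetric action sets of dimension at most $d$ is $\tilde\Theta(\sqrt d)$. More precisely, with constants depending on $\epsilon$:
\begin{itemize}
\item for $d=k^2$, we have $N^\obl(\cA_{k,k})=\tilde O(d)$ and $N^\ada(\cA_{k,k})\ge d^{3/2}$;
\item for every symmetric $\cA\subseteq\re^d$, there are a horizon $T=O(\sqrt d\,N^\sto(\cA))$ and an instance of FTRL with regret at most $\epsilon T$ in all adaptive environments.
\end{itemize}
\end{theorem}

\subsection{Application: limits of FTRL}
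Bounds of the form \eqref{eq:SP} are proved one round at a time, conditionally on the past, so they hold in adaptive environments. By Theorem~\ref{thm:rate}, every worst-case guarantee derived in this way on $\cA_{m,k}$ is $\tilde\Omega(\min\{T,k\sqrt{mT}\})$. This covers all regularizers, learning rates and estimators, biased or not. It also covers bounds from the generalized information ratio, since \citet[Theorems 8 and 9]{lattimore2021} convert them into guarantees of the same round-by-round kind.

One might hope that FTRL performs better than its analysis. Theorem~\ref{thm:FTRL} in Section~\ref{sec:FTRL} rules this out for constant learning rates and unbiased estimators, under mild conditions: the actual regret is $\tilde\Omega(\min\{T,k\sqrt{mT}\})$ on an oblivious sequence that changes at most once. For time-varying learning rates we bound the right-hand side of \eqref{eq:SP} from below, and make no claim about the actual regret.

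\section{Problem Setup}
We use the linear bandit model of \citet{ito2024}, which allows observation noise. The set $\cA=-\cA$ is compact and spans $\re^d$. We write $|\cdot|$ for the Euclidean norm and put $\|\theta\|=\max_{a\in\cA}\ip a\theta$. On $\cA_{m,k}$, this is the largest Euclidean length of a block of $\theta$.

In round $t$, the environment chooses $\theta_t$ with $\|\theta_t\|\le1$. The player chooses $a_t\in\cA$ and observes a reward $y_t\in[-1,1]$ with conditional mean $\ip{a_t}{\theta_t}$. The horizon is known, and the regret is
\[
R_T=\max_{a\in\cA}\E\sum_{t\le T}\ip{a-a_t}{\theta_t}.
\]
The environment is \textit{adaptive} if $\theta_t$ may depend on $\cH_{t-1}=(a_s,y_s)_{s<t}$, \textit{oblivious} if the sequence $\theta_{1:T}$ is deterministic, and \textit{stochastic} if it is also constant. The player can round $y_t$ randomly to $\pm1$ without changing its mean. In upper bounds we therefore assume $y_t\in\{\pm1\}$, so that the law of $y_t$ is determined by its mean.

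\begin{remark}
The separation does not need infinitely many actions. Replace each ball by a symmetric finite subset that contains $\{\pm k^{-1/2}\}^k$ and whose convex hull contains the ball of radius $1-1/T$. This takes $K$ actions with $\log K=\tilde O(k)$. Our adaptive lower bound is unchanged. Our algorithms can be simulated by playing mixtures with mean $(1-1/T)a_t$.
\end{remark}

Let $L(s,t]=\sum_{s<r\le t}\theta_r$ and $L(t)=L(0,t]$. A subscript $j$ selects block $j$, and $(j,u)$ is the action that equals $u$ on block $j$. A sequence has \textit{$S$ pieces} if it is constant on each of $S$ consecutive intervals. Subroutines propose an action in each round. The \textit{mean proposal} $x_t$ is its mean given everything before round $t$, including internal randomness. A subroutine started during the game sees the remaining sequence, padded with zeros.

Let $\Lambda=C\log(2dT)$, where $C$ is a sufficiently large universal constant. Constants in $O(\cdot)$ do not depend on $C$. \textit{With high probability} (w.h.p.) means with probability at least $1-e^{-c\Lambda}$ for a universal $c>0$. This absorbs union bounds over polynomially many events, and failure events contribute at most $1$ to the regret.

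We use Bernstein's inequality for martingales in Euclidean space \citep{pinelis1994}. If martingale differences satisfy $|\xi_t|\le b$ and $\sum_t\E_{t-1}|\xi_t|^2\le v$, then w.h.p.
\begin{align}\label{eq:bern}
\max_n\Big|\sum_{t\le n}\xi_t\Big|\le\sqrt{\Lambda v}+\Lambda b .
\end{align}

\section{Sketch-and-Pool}\label{sec:UB}
The length of a vector in $\re^k$ can be measured with about $k$ noisy observations, while finding its direction takes about $k^2$. FTRL pays for directions in all $m$ blocks. We measure lengths in all blocks, and learn accurate directions in only $O(\Lambda)$ blocks at a time. The lemmas of this section are proved in Appendix~\ref{sec:omitted}. We do not optimize logarithmic factors or running time.

The first subroutine is a standard form of exponential weights.

\begin{lemma}[tracking]\label{lem:track}
Let $p\le m$, $\lambda\ge2$ and $q\in(0,1]$. Suppose that the reward of a proposal is revealed with probability $q$, by an independent coin, and that $\theta_t$ may depend on the entire past. There is an algorithm on $\cA_{p,k}$ such that w.h.p., for all $n\le T$, all $S$ and all action sequences $u_{1:n}$ with $S$ pieces,
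\[
\sum_{t\le n}\ip{u_t-x_t}{\theta_t}\le S\lambda+\frac{16\Lambda pk^2T}{q\lambda}.
\]
\end{lemma}

The second subroutine needs obliviousness. It probes along random directions that stay fixed over time. Its error is smaller by a factor of about $\sqrt k$ than that of estimating the vector itself.

\begin{lemma}[sketching]\label{lem:sketch}
Let $\vartheta_1,\dots,\vartheta_T$ be fixed reward vectors in the unit ball of $\re^k$. Suppose that in each round, independently with probability $q$, we may play an action in this ball. There is a scheme whose actions have conditional mean zero and whose outputs satisfy, w.h.p.\ for all $n\le T$,
\[
\Big|\hat\tau(n)-\big|\textstyle\sum_{t\le n}\vartheta_t\big|\Big|\le\Lambda^3\sqrt{kT/q}.
\]
\end{lemma}

\subsection{From scores to rewards}
Knowing which block leads does not tell us what to play in it. Learning this has a start-up cost, and the leader may change many times. Algorithm~\ref{alg:pool} admits a block to a small pool while it is still behind. If it later takes the lead, the distance it has gained pays for the start-up.

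A \textit{monitor} is a procedure that takes each round independently with a fixed probability at most $1/2$ and sees only the rewards of those rounds. After round $t$ it reports scores $\hat Z_j(t)$, with $\hat Z_j(0)=0$.

\begin{algorithm}[t]
\caption{Pooling}\label{alg:pool}
\begin{algorithmic}[1]
\REQUIRE a monitor and a width $\omega\ge2k\sqrt T$.
\STATE Draw independent exponential variables $g_1,\dots,g_m$ with mean $8\omega$. Set $p=\min\{m,\lceil\Lambda\rceil\}$.
\STATE Start the algorithm of Lemma~\ref{lem:track} with $\lambda=\omega/2$. Call its $p$ blocks \textit{slots}.
\FOR{$t=1,2,\dots$}
\STATE Fill the slots with the $p$ blocks of largest $\hat Z_j(t-1)+g_j$. A block that stays keeps its slot.
\STATE If the monitor takes the round, play its action. Otherwise play the proposal of the tracking algorithm and give it the reward.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[pooling]\label{lem:pool}
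In an oblivious environment, the following holds w.h.p.\ for all $n\le T$, all nonempty compact subsets $\cC_j$ of the unit ball of $\re^k$, and all times $t_j\le\infty$. Put
\[
Z_j(t)=\max_{u\in\cC_j}\ip u{L_j(t\wedge t_j)}.
\]
If $|\hat Z_j(t)-Z_j(t)|\le\omega$ for all $j$ and $t\le n$, then the mean proposals of the tracking algorithm satisfy
\[
\sum_{t\le n}\ip{x_t}{\theta_t}\ge\max_jZ_j(n)-O(\Lambda^2\omega).
\]
\end{lemma}

This settles short horizons. Let the monitor take a round with probability $f$ and use it to sketch a uniformly random block. Apply Lemma~\ref{lem:sketch} with $q=f/m$. Then apply Lemma~\ref{lem:pool} with full balls, $t_j=\infty$ and $\omega=\Lambda^3\sqrt{dT/f}+2k\sqrt T$. The regret is $f\,T+O(\Lambda^2\omega)$. For $T\ge d$, the choice $f=\frac12(d/T)^{1/3}$ gives
\begin{align}\label{eq:short}
R_T^\obl=\tilde O\big(d^{1/3}T^{2/3}+k\sqrt T\big).
\end{align}
For $T<d$ this bound is trivial.

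\subsection{Steady sequences}
To reach order $\sqrt T$, we must sketch less often as rewards accumulate. We first do so when the best action never falls far behind.

\begin{definition}
For each $n$, fix a unit action $a^*$ with $\ip{a^*}{L(n)}=\|L(n)\|$. Time $n$ is \textit{$G$-steady} if $\ip{a^*}{L(s,t]}\ge\|L(s,t]\|-G$ for all $0\le s\le t\le n$.
\end{definition}

We run phases $l=0,1,\dots$, each with a fresh copy of Algorithm~\ref{alg:pool}. Within a phase, time and cumulative sums are counted from its start. Given parameters $f$ and $G$, put
\[
f_l=4^{-l}f,\qquad \nu_l=16\cdot4^lG,\qquad \varrho_l=2^{1-l}.
\]
Each block has a unit vector $b_j$, its \textit{hint}, which is arbitrary in phase $0$. Let $P_j$ be the projection orthogonal to $b_j$, and put $\alpha_j(t)=\ip{b_j}{L_j(t)}$ and $\tau_j(t)=|P_jL_j(t)|$. The monitor is Algorithm~\ref{alg:monitor}. It scores only the actions within distance $\varrho_l$ of the hint, so errors in $\hat\tau_j$ are damped by the factor $\varrho_l$.

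\begin{algorithm}[t]
\caption{The monitor in phase $l$}\label{alg:monitor}
\begin{algorithmic}[1]
\STATE Declare all blocks active and set $t_j=\infty$.
\FOR{$t=1,2,\dots$}
\STATE With probability $f$, play $(j,b_j)$ for a uniformly random active block $j$.
\STATE With a further probability $f_l$, play a uniformly random signed basis vector of $\re^d$.
\STATE With a further probability $f_l$, choose $j$ uniformly and run Lemma~\ref{lem:sketch} on $\vartheta_t=P_j\theta_{t,j}$, playing $(j,P_ju)$ when the scheme asks for $u$. This gives $\hat\tau_j(t)$.
\STATE Form the importance-weighted estimates $\hat\alpha_j(t)$ from line 3 and $\hat L_j(t)$ from line 4, each projected onto the ball of radius $T$.
\STATE For active $j$, report $\hat Z_j(t)=\max\{c\,\hat\alpha_j(t)+s\,\hat\tau_j(t): c^2+s^2=1,\ s\ge0,\ (1-c)^2+s^2\le\varrho_l^2\}$. For other $j$, repeat the last report.
\STATE Deactivate each active $j$ with $\hat\alpha_j(t)<\max_{i\text{ active}}\hat\alpha_i(t)-132G$, and set $t_j=t$.
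\STATE If $\max_j|\hat L_j(t)|\ge\nu_l$, end the phase. The next hints are $\hat L_j(t)/|\hat L_j(t)|$ (arbitrary if undefined).
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:steady}
Let $f\le1/6$, $\delta=\Lambda^3\sqrt{dT/f}$, $\omega=3\delta+2k\sqrt T$ and $G\ge\sqrt k\,\delta$. In an oblivious environment, w.h.p.\ for every $G$-steady time $n$, the mean actions of the phased algorithm satisfy
\[
\|L(n)\|-\sum_{t\le n}\ip{x_t}{\theta_t}\le O(\Lambda^3\omega+\Lambda^2fG).
\]
\end{lemma}

\subsection{Arbitrary sequences}
If time $n$ is not steady, some sequence with three pieces earns more than $\|L(n)\|+G$. A tracking algorithm that runs on a small fraction of the rounds collects enough of this surplus to pay for a restart.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:rate}]
Lemma~\ref{lem:track} with $p=m$, $q=S=1$ and $\lambda=k\sqrt{mT}$ bounds $R_T^\ada$. In view of \eqref{eq:short} and $R_T\le2T$, it remains to prove $R_T^\obl=\tilde O(k\sqrt T+\sqrt{mk^{3/2}T})$. Set
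\[
q=\frac1{2\sqrt k},\qquad f=\frac q{\Lambda^3},\qquad G=\frac{\Lambda^4\omega}q,
\]
with $\delta$ and $\omega$ as in Lemma~\ref{lem:steady}. Then $\omega$ has the required order and $G\ge\sqrt k\,\delta$. The bound of Lemma~\ref{lem:steady} becomes $O(\Lambda^3\omega)\le qG/8$.

The algorithm works in epochs. Each epoch starts fresh copies of the phased algorithm and of the algorithm of Lemma~\ref{lem:track} with $p=m$ and $\lambda=G/48$, which we call the tracker. With probability $q$ we play the tracker's proposal and give the phased algorithm a fair random sign as its reward. Otherwise we play the phased algorithm's proposal. The phased algorithm thus faces the oblivious sequence $(1-q)\theta_t$, for which $G$-steady times remain $G$-steady.

Count time from the start of the epoch. Let $X_n$ and $Y_n$ be the sums $\sum_{t\le n}\ip{x_t}{\theta_t}$ for the tracker and the phased algorithm. The epoch ends once the importance-weighted estimate of $X_n-Y_n$ reaches $G/2$. W.h.p., the following hold at all times of all epochs.
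\begin{enumerate}
\item[(i)] The estimate has error at most $G/8$, by \eqref{eq:bern}. Hence $X_n-Y_n\le5G/8+2\le3G/4$ throughout the epoch, and $X_n-Y_n\ge3G/8$ when it ends.
\item[(ii)] No sequence with three pieces earns more than $X_n+G/8$. This follows from Lemma~\ref{lem:track} and $G^2\ge k\delta^2\ge\Lambda^6mk^2T/q$.
\item[(iii)] If $n$ is $G$-steady, then $(1-q)(\|L(n)\|-Y_n)\le qG/8$.
\end{enumerate}
Consider the regret of the epoch, $r_n=\|L(n)\|-qX_n-(1-q)Y_n$. If $n$ is not steady, then (ii) gives $X_n\ge\|L(n)\|+7G/8$, and (i) gives $Y_n\ge\|L(n)\|$. So $r_n\le0$. If $n$ is steady, then (ii) and (iii) give $r_n\le qG/4$. If $n$ is steady and the epoch ends at $n$, then
\[
r_n=\big(\|L(n)\|-Y_n\big)-q(X_n-Y_n)\le\frac{qG}4-\frac{3qG}8<0 .
\]
Thus only the last, unfinished epoch can have positive regret. The triangle inequality for $\|\cdot\|$ yields $R_T\le qG/4+1=\tilde O(\omega)$.
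\end{proof}

The lower bounds of Theorem~\ref{thm:rate} are proved in Appendix~\ref{sec:LB}, and Theorem~\ref{thm:CR} in Appendix~\ref{sec:CR}.

\section{Application: lower bounds for FTRL}\label{sec:FTRL}
Let $\cA^+\subseteq\re^{d+1}$ be $\cA_{m,k}$ with an extra one-dimensional block, spanned by $e_0$. This is the special case of $\cA_{m+1,k}$ in which one block of $\theta_t$ lies on a known line. The oblivious upper bound of Theorem~\ref{thm:rate} therefore holds on $\cA^+$.

\begin{definition}
An instance of \eqref{eq:FTRL} on $\cA^+$ is \textit{admissible} if:
\begin{itemize}
\item $\psi:\cX\to[0,\infty]$ is closed and convex, vanishes at the origin, and is bounded on $\frac12\cX$;
\item the action has conditional mean $x_t$;
\item for every $\theta_t$, we have $\E_{t-1}\hat\theta_t=\theta_t$, and both $|\hat\theta_t|$ and $\E_{t-1}|\hat\theta_t|^2$ are at most $T/\Lambda^2$.
\end{itemize}
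\end{definition}

The sampling distribution and the estimator may depend on the entire past. A regularizer on distributions over actions is covered by minimizing it over the distributions with a given mean. Mixing in symmetric exploration at a fixed small rate $\gamma$ amounts to replacing $\psi(x)$ by $(1-\gamma)\psi(x/(1-\gamma))$. With exploration on the signed basis vectors, the usual least-squares estimator meets the last condition once $\gamma\ge(d+1)^2\Lambda^2/T$.

\begin{theorem}\label{thm:FTRL}
Consider an admissible instance of FTRL on $\cA^+$.
\begin{enumerate}
\item[(a)] For any learning rates, if the rewards are independent fair signs, then
\[
\E\max_{u\in\cA^+}\sum_{t\le T}\ip{u-x_t}{\hat\theta_t}=\tilde\Omega(k\sqrt{mT}).
\]
\item[(b)] If the learning rate is constant, then $R_T=\tilde\Omega(\min\{T,k\sqrt{mT}\})$ on some oblivious sequence $\theta_{1:T}$ with at most two pieces.
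\end{enumerate}
\end{theorem}

The quantity in (a) is the one that stability and penalty bound in the usual analysis. So their sum is too large even in a stochastic environment.

\begin{proof}
Put $\hat L_t=\sum_{s\le t}\hat\theta_s$. Let $\E_\theta$ refer to the stochastic environment $\theta$ with rewards in $\{\pm1\}$.

(a) For $n\le T$, unbiasedness gives the polynomial identity $\E_0[\hat L_n\prod_{t\le n}(1+y_t\ip{a_t}\theta)]=n\theta$. Comparing linear terms and taking the trace, we get $\E_0\ip{\hat L_n}W=(d+1)n$ for $W=\sum_{t\le n}y_ta_t$. Now $\ip{\hat L_n}W\le\|\hat L_n\|\sqrt{m+1}\,|W|$. By \eqref{eq:bern}, $|W|\le2\Lambda\sqrt n$ w.h.p., and both vectors are polynomially bounded. Hence
\begin{align}\label{eq:noise}
\E_0\|\hat L_n\|=\Omega(k\sqrt{mn}/\Lambda).
\end{align}
Since $\E_0\ip{x_t}{\hat\theta_t}=0$, the case $n=T$ proves (a).

(b) Absorb the learning rate into $\psi$. Let $\Phi(L)=\max_{x\in\cX}\{\ip xL-\psi(x)\}$ and $D=\sup_{x\in\cX/2}\psi(x)$. Then
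\begin{align}\label{eq:Phi}
0\le\Phi(L)\le\|L\|\le2\Phi(L)+2D .
\end{align}
Let $R$ be the supremum of the regret over sequences with at most two pieces, and let $n=\lfloor T/4\rfloor$. Admissibility forces $T\ge\Lambda^2$, so $R\ge1$ by Lemma~\ref{lem:general}(a). We may assume $144R\le n$. We show that $\E_0\Phi(\hat L_n)$ and $D$ are both $O(R)$. The claim then follows from \eqref{eq:noise} and \eqref{eq:Phi}.

\paragraph{Bounding the stability.}
In any environment, $\E\Phi(\hat L_t)=\E\sum_{s\le t}\ip{x_s}{\theta_s}+B_t$, where
\[
B_t=\E\sum_{s\le t}\big(\Phi(\hat L_s)-\Phi(\hat L_{s-1})-\ip{x_s}{\hat\theta_s}\big).
\]
The sequence $B_t$ is non-decreasing, because $x_s$ is a subgradient of $\Phi$ at $\hat L_{s-1}$.

Let the environment use an arbitrary $\theta$ for $n$ rounds and $e_0$ afterwards. The $e_0$-coordinate of $L(T)$ is at least $T/2$, and all other blocks have length at most $T/4$. By \eqref{eq:bern}, $|\hat L_T-L(T)|\le T/16$ w.h.p., in which case $\|\hat L_T\|=\ip{e_0}{\hat L_T}$. Thus $\E\Phi(\hat L_T)\le\|L(T)\|+1$. The expected reward is at least $\|L(T)\|-R$, so $B_n\le B_T\le2R$. Consequently,
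\begin{align}\label{eq:stab}
\E_\theta\Phi(\hat L_t)\le n\|\theta\|+2R\qquad(t\le n).
\end{align}

\paragraph{Bounding the penalty.}
Fix a unit action $u$. Let the environment use $\theta=(144R/n)u$ for $n$ rounds and zero afterwards. Since the regret is at most $R$, some $t\le n$ satisfies $\E\Delta\le1/144$, where $\Delta=1-\ip{x_t}u\in[0,2]$. The dual norm $\|\cdot\|_*$ is the sum of the block lengths, so
\[
\|x_t-u\|_*\le\min\{2,\sqrt{2\Delta}+\Delta\}\le\min\{2,3\sqrt\Delta\}.
\]
Using \eqref{eq:Phi}, we obtain
\[
\psi(x_t)\le\ip{x_t}{\hat L_{t-1}}\le\ip u{\hat L_{t-1}}+4\Phi(\hat L_{t-1})+6D\sqrt\Delta .
\]
By \eqref{eq:stab} and Jensen's inequality, $\psi(\E x_t)\le728R+D/2$ and $\|\E x_t-u\|_*\le1/4$. Such a point exists for every unit action $u$. So the closed convex set $\{\psi\le728R+D/2\}$ has support function at least $\frac34\|\cdot\|$, and it contains $\frac12\cX$. This gives $D\le728R+D/2$, that is, $D=O(R)$.
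\end{proof}

\appendix

\section{Additional Related Work}\label{sec:related}
\paragraph{Optimality of FTRL}
\citet{srebro2011} proved that mirror descent is optimal with full information up to a logarithmic factor, which \citet{gatmiry2024} removed. In partial monitoring, \citet{lattimore2022} showed that the information ratio determines the exponent of $T$. Theorem~\ref{thm:rate} shows that against oblivious adversaries it does not determine the exponent of $d$.

\paragraph{Adversarial linear bandits}
The worst case over action sets is $\tilde\Theta(d\sqrt T)$ \citep{dani2007,bubeck2012}, and \citet{bubeck2018} showed on $\ell_p$ balls that the rate depends on the geometry. The recent algorithms of \citet{zhao2026} and \citet{wei2026} have adversarial guarantees of order $\sqrt{dT\log K}$ or $d\sqrt T$, up to logarithms. On $\cA_{m,k}$, these do not improve on the first row of Table~\ref{tab:main}.

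\paragraph{Sources of the techniques}
The closest work is that of \citet{maiti2026}, who separate adaptive from non-adaptive \textit{sampling} in stochastic best-arm identification. We take from them the use of a union of balls and the observation that lengths are cheaper to estimate than directions. In our setting the reward vectors change arbitrarily and every probe is charged to the regret. Lemmas~\ref{lem:pool} and~\ref{lem:steady} and the restart rule address these two difficulties.

The sign sketch is that of \citet{alon1999}, and \citet{hardt2013} showed that linear sketches fail on adaptive inputs. Exponential perturbations come from \citet{kalai2005}, and small pools of experts appear in \citet{peng2023}. Paying for a change of regime with negative regret goes back to \citet{slivkins2012} and \citet{auer2016}. Lemma~\ref{lem:track} follows \citet{auer2002} and \citet{bartlett2008}. Appendix~\ref{sec:CR} uses the Gaussian smoothing of \citet{abernethy2014}.

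\section{Lower Bounds on the Minimax Regret}\label{sec:LB}
We begin with a form of Assouad's argument.

\begin{lemma}\label{lem:assouad}
Let $\xi$ be uniform on $\{\pm1\}^D$. Suppose that $y_t\in\{\pm1\}$ has conditional mean $\beta\ip{v_t}{\xi-c_t}$, where $v_t$ is a function of $a_t$ with $|v_t|\le1$, and $c_t$ is a function of $\cH_{t-1}$. Suppose that this expression lies in $[-\frac12,\frac12]$ for all $\xi\in[-1,1]^D$. Then $\E\big|\E[\xi\mid\cH_t]\big|^2\le3\beta^2t$.
\end{lemma}
\begin{proof}
Pinsker's inequality and the independence of the coordinates give $\E(\E[\xi_i\mid\cH_t])^2\le2I(\xi_i;\cH_t\mid\xi_{-i})$. Given the history, the action is independent of $\xi$. By the chain rule, round $s$ therefore contributes at most the expected KL divergence from the law of $y_s$ to its law with $\xi_i$ replaced by $0$. This is at most the expected $\chi^2$-divergence, which is at most $\frac43\beta^2\E v_{s,i}^2$. Now sum over $i$ and $s$.
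\end{proof}

\subsection{Adaptive environments}
Fix a player on $\cA_{m,k}$ and let $\beta=\frac14\min\{k^{-1/2},\sqrt{d/T}\}$. Draw $\xi$ uniformly from $\{\pm1\}^d$, and define recursively
\[
c_t=\E[\xi\mid\cH_{t-1}],\qquad\theta_t=\beta(\xi-c_t).
\]
Then $\|\theta_t\|\le1/2$, and the player's expected reward is zero. By Lemma~\ref{lem:assouad}, the point $u=\xi/(m\sqrt k)\in\cX$ earns
\[
\E\ip u{\theta_t}=\frac{\beta}{m\sqrt k}\big(d-\E|c_t|^2\big)\ge\frac34\beta\sqrt k .
\]
For each value of $\xi$, the environment is adaptive and $u$ is a fixed mixture of actions. Hence
\begin{align}\label{eq:adLB}
R_T^\ada\ge\tfrac3{16}\min\{T,k\sqrt{mT}\}.
\end{align}

\subsection{Stochastic environments}
We use John's theorem \citep[see][]{agm2015}: after a linear change of coordinates, $\cA$ lies in the Euclidean unit ball, and there is a symmetric distribution $p_0$ on the unit vectors of $\cA$ with $\E_{b\sim p_0}bb^\top=I/d$.

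\begin{lemma}\label{lem:general}
Let $\cA$ be any symmetric action set spanning $\re^d$.
\begin{enumerate}
\item[(a)] $R_T^\sto\ge\frac18\min\{T,\sqrt{dT}\}$.
\item[(b)] If $\frac34M|\theta|\le\|\theta\|\le M|\theta|$ on a $k$-dimensional subspace, for some $M>0$, then $R_T^\sto\ge\frac1{16}\min\{T,k\sqrt T\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take $\theta=\beta b$ with $b\sim p_0$ and $\beta=\frac14\min\{1,\sqrt{d/T}\}$, and rewards in $\{\pm1\}$. The KL divergence from the game with $\theta=0$ to this game is at most $\beta^2\E_0\sum_t\ip{a_t}b^2$. Its average over $b$ is at most $1/16$, so the average total variation distance is less than $1/4$. The sum $\sum_t\ip{a_t}{\beta b}$ lies in $[-\beta T,\beta T]$ and has mean zero when the actions are independent of $b$. Hence the player earns at most $\beta T/2$ on average, while the action $b$ earns $\beta T$.

(b) Identify the subspace with $\re^k$. Take $\theta=\beta\xi/M$ with $\beta=\frac14\min\{k^{-1/2},\sqrt{k/T}\}$. Apply Lemma~\ref{lem:assouad} with $c_t=0$ and with $v_t$ the projection of $a_t/M$. In each round, the player earns at most $\beta\sqrt{3\beta^2T}\le\frac12\beta\sqrt k$ on average. The best action earns at least $\frac34\beta\sqrt k$.
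\end{proof}

Part (b), applied to one block, gives the term $k\sqrt T$ in Theorem~\ref{thm:rate}. It remains to show
\begin{align}\label{eq:stoLB}
R_T^\sto=\tilde\Omega\big(\min\{T,d^{1/3}T^{2/3},\sqrt{mk^{3/2}T}\}\big).
\end{align}
For $k<\Lambda^2$ this follows from part (a), so assume $k\ge\Lambda^2$.

\paragraph{The priors.}
Let $\kappa\in[\Lambda/\sqrt k,1]$, $\rho\le1/8$ and $s=\rho/\sqrt k$. Under $\mathbf P_0$, the blocks $\theta_j$ are independent with law $N(0,s^2I)$. Under $\mathbf P_j$, block $j$ is multiplied by $1+\kappa$. W.h.p., all lengths before this scaling lie in $\rho(1\pm\kappa/8)$. In that case $\|\theta\|\le1/2$, and under $\mathbf P_j$ block $j$ is longer than all others by at least $\kappa\rho/2$.

The noise is Gaussian with variance $\sigma^2=1/\Lambda$. Conditioning it on $[-\frac12,\frac12]$, and the prior on $\|\theta\|\le\frac12$, gives valid environments. This changes the expected regret by $e^{-\Omega(\Lambda)}$, so we work without the conditioning. Let $N_j$ count the plays in block $j$, and put
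\[
n=\min\big\{\lfloor\sigma^2/(10\kappa s)^2\rfloor,\lceil T/2\rceil\big\}\ge1 .
\]

\paragraph{The first $n$ plays of a block.}
Condition on the player's random seed and on the parameters and noise of all blocks other than $j$. Consider the first $n$ observations of block $j$, padded with plays of the zero action if $N_j<n$. They determine whether $N_j\ge n$.

Under the prior $N(0,r^2I)$ with $r\in[s,2s]$, the posterior after $i$ observations is $N(\mu_i,\Sigma_i)$, where
\[
\mu_i=\mu_{i-1}+\zeta_iv_i,\qquad\Sigma_i=\Sigma_{i-1}-v_iv_i^\top,\qquad v_i=\frac{\Sigma_{i-1}u_i}{(\sigma^2+u_i^\top\Sigma_{i-1}u_i)^{1/2}} .
\]
Here $u_i$ is the vector played, and $\zeta_i$ is standard normal given the past. We have $|v_i|\le r^2/\sigma$ and $\sum_iv_iv_i^\top\preceq r^2I$. Hence $\E|\mu_n|^2=\E\sum_i|v_i|^2\le nr^4/\sigma^2$.

The posterior mean of $|\theta_j|^2$ is the martingale $Q_i=|\mu_i|^2+\tr\Sigma_i$, whose increments are $2\zeta_i\ip{\mu_{i-1}}{v_i}+(\zeta_i^2-1)|v_i|^2$. Since $v_i$ is predictable, Jensen's inequality gives $\E\ip{\mu_{i-1}}{v_i}^2\le\E\ip{\mu_n}{v_i}^2$. Therefore
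\[
\operatorname{Var}Q_n\le4r^2\E|\mu_n|^2+2r^2\E\sum_i|v_i|^2\le6nr^6/\sigma^2 .
\]
The score of the observations with respect to $\log r$ is $Q_n/r^2-k$. Their Fisher information is thus at most $6nr^2/\sigma^2\le1/(4\kappa^2)$. Integrating over $r\in[s,(1+\kappa)s]$ gives
\[
|\mathbf P_j(N_j\ge n)-\mathbf P_0(N_j\ge n)|\le\frac12\cdot\frac{\log(1+\kappa)}{2\kappa}\le\frac14 .
\]
Moreover, under $\mathbf P_0$ each of these plays has expected reward at most $\sqrt n\,s^2/\sigma\le\rho/(10\Lambda)$.

\paragraph{Conclusion.}
Suppose that $\mathbf P_0(N_j\ge n)\ge1/4$ for all $j$. The regret of every round is nonnegative, so we may count only the first $n$ plays of each block. Under $\mathbf P_0$ these cost at least $mn\rho/8$.

Otherwise, $\mathbf P_j(N_j<n)\ge1/2$ for some $j$. On this event at least half of the rounds are spent outside block $j$, so the regret under $\mathbf P_j$ is at least $\kappa\rho T/10$. In both cases,
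\[
R_T^\sto=\tilde\Omega\big(\min\{d/(\kappa^2\rho),\ \kappa\rho T\}\big).
\]
Now choose
\[
\kappa=\min\big\{1,\max\{(d/T)^{1/3},\Lambda/\sqrt k\}\big\},\qquad\rho=\tfrac18\min\big\{1,\sqrt{d/(\kappa^3T)}\big\}.
\]
The minimum is then $\kappa\rho T$, and the three possible values of $\kappa$ give the three terms of \eqref{eq:stoLB}. This completes the lower bounds of Theorem~\ref{thm:rate}. \qed

\section{Omitted Proofs in Section~\ref{sec:UB}}\label{sec:omitted}
\subsection{Proof of Lemma~\ref{lem:track}}
\begin{proof}
Put $D=pk$, $\eta=k\Lambda/\lambda$ and $\gamma=4\eta D/q$. If $\gamma>1/2$, the claimed bound exceeds $2T$, so assume $\gamma\le1/2$. Let $\cB$ be a $1/T$-net of $\cA_{p,k}$ that contains the basis vectors and satisfies $\log(2T|\cB|)\le k\Lambda/8$. Give a sequence $\pi\in\cB^T$ with $S-1$ changes the weight $w_0(\pi)=(2T|\cB|)^{-S}$. These weights sum to at most one.

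In round $t$, let $\bar w_t$ be the law of $\pi_t$ under the normalized weights, and let $\bar x_t$ be its mean. Propose $a_t\sim\bar w_t$ with probability $1-\gamma$, and a uniformly random basis vector otherwise. Let $\Sigma_t=\E_{t-1}a_ta_t^\top\succeq\gamma I/D$. Set $\hat\theta_t=y_t\Sigma_t^{-1}a_t/q$ if the reward is revealed, and $\hat\theta_t=0$ if not. Update
\[
w_t(\pi)=w_{t-1}(\pi)e^{\eta r_t(\pi_t)},\qquad r_t(a)=\ip a{\hat\theta_t}+\eta v_t(a),\qquad v_t(a)=a^\top\Sigma_t^{-1}a/q .
\]
The variable $\ip a{\hat\theta_t}$ has conditional mean $\ip a{\theta_t}$ and second moment $v_t(a)$. Both $\eta|\ip a{\hat\theta_t}|$ and $\eta v_t(a)$ are at most $1/4$. The inequality $e^x\le1+x+x^2$ for $x\le1$ therefore gives
\[
\E_{t-1}e^{-\eta r_t(a)}\le e^{-\eta\ip a{\theta_t}},\qquad
\E_{t-1}e^{\eta r_t(a)}\le1+\eta\ip a{\theta_t}+4\eta^2v_t(a).
\]
Also $\E_{a\sim\bar w_t}v_t(a)\le2D/q$. It follows that
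\[
\sum_\pi w_0(\pi)\,e^{\eta\sum_{t\le n}(\ip{\pi_t}{\theta_t}-r_t(\pi_t))}
\qquad\text{and}\qquad
\sum_\pi w_0(\pi)\,e^{\eta\sum_{t\le n}(r_t(\pi_t)-\ip{\bar x_t}{\theta_t}-8\eta D/q)}
\]
are supermartingales. By Ville's inequality, w.h.p.\ both stay below $e^{\Lambda/8}$. Keeping the term of one $\pi$ in each sum and multiplying, we obtain
\[
\sum_{t\le n}\ip{\pi_t-\bar x_t}{\theta_t}\le\frac2\eta\Big(\frac{Sk\Lambda}8+\frac\Lambda8\Big)+\frac{8\eta DT}q\le\frac{S\lambda}2+\frac{8\eta DT}q .
\]
Replacing $\bar x_t$ by $x_t$ costs at most $2\gamma T=8\eta DT/q$. Rounding $u_{1:n}$ to the net costs at most $1\le\lambda/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sketch}}
\begin{proof}
Assign each available round to a uniformly random level $r\in\{1,2,4,\dots\}\cap[1,T]$. Each level receives a round with the same probability $q'\ge q/\Lambda$. Put $\sigma^2=kT/q'$. If $Tq'<\Lambda$, the output $0$ has error at most $T\le\sqrt\Lambda\,\sigma$, which suffices. So assume $Tq'\ge\Lambda$. Levels $r>Tq'$ play the zero action and are ignored.

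Level $r$ draws a uniformly random matrix $A\in\{\pm r^{-1/2}\}^{r\times k}$ once. In each of its rounds it draws a uniform row $A_i$ and a fair sign $\zeta$, plays $\zeta\sqrt{r/k}\,A_i$, and records $X_t=\zeta y_t\sqrt{kr}\,e_i/q'\in\re^r$. In other rounds, $X_t=0$. Given $A$, the $X_t$ are independent, with $\E X_t=A\vartheta_t$ and $\E X_tX_t^\top=(k/q')I$.

Fix $n$, and let $L=\sum_{t\le n}\vartheta_t$, $\tau=|L|$ and $\xi_t=X_t-A\vartheta_t$. The level computes
\[
U_r=\sum_{s,t\le n,\ s\ne t}\ip{X_s}{X_t}=|AL|^2-\sum_{t\le n}|A\vartheta_t|^2+2\sum_{t\le n}\ip{w_t}{\xi_t},
\qquad w_t=A(L-\vartheta_t)+\sum_{s<t}\xi_s .
\]
The vector $L$ is deterministic. So the coordinates of $\sqrt r\,AL$ are independent Rademacher sums with variance $\tau^2$. The inequalities of Hoeffding and Bernstein give, w.h.p.,
\[
\|AL\|_\infty\le\tau\sqrt{\Lambda/r},\qquad\big||AL|^2-\tau^2\big|\le\Lambda\tau^2/\sqrt r .
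\]
We always have $\sum_t|A\vartheta_t|^2\le kT\le\sigma^2$. Since $r\le Tq'$, we also have $\|\xi_t\|_\infty\le2\sqrt{kr}/q'\le2\sigma$. By \eqref{eq:bern}, w.h.p.\ all partial sums of $\xi_t$ have coordinates at most $3\Lambda\sigma$ in absolute value. Thus $\|w_t\|_\infty\le W:=\tau\sqrt{\Lambda/r}+4\Lambda\sigma$ for all $t$.

The vector $w_t$ is predictable given $A$. Stop the martingale $\sum_t\ip{w_t}{\xi_t}$ if $\|w_t\|_\infty$ exceeds $W$. Its increments are then at most $2W\sqrt{kr}/q'\le2W\sigma\sqrt{r/\Lambda}$, and its total conditional variance is at most $rW^2\sigma^2$. By \eqref{eq:bern}, its absolute value is w.h.p.\ at most
\[
3\sqrt{\Lambda r}\,W\sigma=3\Lambda\tau\sigma+12\Lambda^{3/2}\sqrt r\,\sigma^2 .
\]
Since $2\tau\sigma\le\tau^2/\sqrt r+\sqrt r\,\sigma^2$, we conclude that w.h.p., at all levels $r\le Tq'$,
\begin{align}\label{eq:conf}
|U_r-\tau^2|\le\Lambda^2\big(\tau^2/\sqrt r+\sqrt r\,\sigma^2\big).
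\end{align}

Output the smallest $\hat\tau\in[0,T]$ that satisfies all the inequalities \eqref{eq:conf} in place of $\tau$, or $0$ if there is none. W.h.p.\ $\hat\tau\le\tau$, so we are done if $\tau\le\sigma$. Otherwise, some level satisfies $\tau^2/(2\sigma^2)<r\le\tau^2/\sigma^2\le Tq'$. That level gives $\tau^2-\hat\tau^2\le5\Lambda^2\tau\sigma$, and hence $\tau-\hat\tau\le5\Lambda^2\sigma\le\Lambda^3\sqrt{kT/q}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pool}}
\begin{proof}
We first show that w.h.p.\ the pool always contains every block whose value $\hat Z_j(t)+g_j$ is within $4\omega$ of the largest. This is trivial if $p=m$, so let $p<m$. The environment is oblivious and the monitor sees only its own rounds. Its reports are therefore independent of $g$, and we condition on them.

Fix $t$. Condition also on the identities of the top $p$ blocks and on the values of all the others, and let $z$ be the largest of the latter. The top $p$ values are now independent, each conditioned to exceed $z$. By memorylessness, each is at most $z+4\omega$ with probability at most $1/2$. So the largest exceeds $z+4\omega$ with probability at least $1-2^{-p}$, which proves the claim. W.h.p.\ we also have $\max_jg_j\le8\Lambda\omega$ and the conclusion of Lemma~\ref{lem:track}. The rest of the proof is deterministic.

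Put $V_j(t)=Z_j(t)+g_j$ and $V(t)=\max_jV_j(t)$. These change by at most one per round. If $V_j(t)\ge V(t)-2\omega$, then $j$ is in the pool in round $t+1$.

Starting from $t=n$, choose $j$ with $V_j(t)=V(t)$. Let $s\ge0$ be the smallest time such that $V_j\ge V-2\omega$ at all times in $[s,t]$. Block $j$ occupies a single slot during $(s,t]$. If $s>0$, minimality gives
\[
V_j(s)\le V(s)-2\omega+2\le V(s)-\omega,
\]
and in particular $s<t$. Let $u\in\cC_j$ attain $Z_j(t)$. On $(s,t]$, let a comparator play $(j,u)$ up to time $t_j$ and zero afterwards. It earns at least $V_j(t)-V_j(s)$. This is at least $V(t)-V(s)+\omega$ if $s>0$, and at least $V(t)-V(0)$ if $s=0$.

Repeat the construction with $t$ replaced by $s$, until time $0$ is reached after $S$ steps. We obtain a sequence of slot actions with at most $2S$ pieces and reward at least
\[
V(n)-V(0)+(S-1)\omega\ge\max_jZ_j(n)-8\Lambda\omega+(S-1)\omega .
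\]
By Lemma~\ref{lem:track}, the tracking algorithm falls short of this sequence by at most $S\omega+64\Lambda pk^2T/\omega$. The terms $S\omega$ cancel, and $\omega\ge2k\sqrt T$ gives the result.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:steady}}
\begin{proof}
There are at most $\Lambda$ phases, since $|\hat L_j|\le T$.

\paragraph{Accuracy of the estimates.}
Consider importance-weighted terms of length at most $B/q$, second moment at most $B^2/q$ and mean of length at most one, where $B\ge1$. Their projected partial sums have error at most $3\Lambda B\sqrt{T/q}$ w.h.p. This follows from \eqref{eq:bern} if $Tq\ge1$, and is trivial otherwise. We use this with $(B,q)=(1,f/m)$ and $(k,f_l/m)$, and Lemma~\ref{lem:sketch} with $q=f_l/m$, conditionally on the start of the phase. W.h.p., in all phases,
\[
|\hat\alpha_j-\alpha_j|\le\delta\le G\ \ (\text{up to time }t_j),\qquad
|\hat L_j-L_j|\le2^l\sqrt k\,\delta\le2^lG,\qquad
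|\hat\tau_j-\tau_j|\le2^l\delta .
\]
Let $\cC_j=\{u:|u|=1,\ |u-b_j|\le\varrho_l\}$. With the true $\alpha_j$ and $\tau_j$, line 7 of Algorithm~\ref{alg:monitor} would give exactly the score $Z_j$ of Lemma~\ref{lem:pool}. Hence $|\hat Z_j-Z_j|\le\delta+\varrho_l2^l\delta=3\delta\le\omega$, and that lemma applies in every phase. The rule for ending a phase ensures that $\|L(t)\|\le\nu_l+2^lG+1\le2\nu_l$ throughout the phase.

Now fix a $G$-steady time, with best action $a^*=(j^*,u^*)$, and consider only the rounds up to that time. We use the identity
\begin{align}\label{eq:chord}
|x|-\ip ux=\tfrac12|x|\,\big|u-x/|x|\big|^2\qquad(|u|=1,\ x\ne0).
\end{align}

\paragraph{The hints are accurate.}
We claim that $u^*\in\cC_{j^*}$ in every phase. This is trivial for $l=0$. At the end of phase $l$, put $x=L_{j^*}$. Steadiness gives
\[
|x|\ge\|L\|-G\ge\nu_l-2^lG-G\ge\nu_l/2,\qquad|x|-\ip{u^*}x\le G .
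\]
By \eqref{eq:chord}, $u^*$ is within $\sqrt{4G/\nu_l}=2^{-l}/2$ of $x/|x|$. The new hint is within $2\cdot2^lG/|x|\le2^{-l}/4$ of $x/|x|$. These distances add up to less than $\varrho_{l+1}$.

\paragraph{The best block stays active.}
Put $\Delta_j(t)=\|L(t)\|-\alpha_j(t)\ge0$ and $x=L_{j^*}(t)$. By \eqref{eq:chord} and $|b_{j^*}-u^*|\le\varrho_l$,
\[
|x|-\ip{b_{j^*}}x\le\varrho_l^2|x|+2\big(|x|-\ip{u^*}x\big).
\]
Therefore $\Delta_{j^*}(t)\le2\nu_l\varrho_l^2+2G=130G$, and line 8 never deactivates $j^*$. Comparing with $j^*$, a block that survives line 8 at time $t$ has $\Delta_j(t)\le264G$. Since $\Delta_j$ changes by at most $2$ per round, $\Delta_j(t)\le266G$ for all $t\le t_j$.

\paragraph{Regret of a phase.}
Suppose that the phase has run for $n$ rounds, and let $J_t$ be the active set in round $t$. The weights $1/|J_t|$ are non-decreasing and $\Delta_j\ge0$. Summation by parts gives
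\begin{align*}
\|L(n)\|-\sum_{t\le n}\frac1{|J_t|}\sum_{j\in J_t}\ip{b_j}{\theta_{t,j}}
&=\sum_j\sum_{t\le n\wedge t_j}\frac{\Delta_j(t)-\Delta_j(t-1)}{|J_t|}\\
&\le\sum_j\frac{266G}{|J_{n\wedge t_j}|}\le266G(1+\log m).
\end{align*}
So line 3 contributes $O(\Lambda fG)$ to the regret against $a^*$. Lines 4 and 5 play actions of mean zero, and contribute at most $2f_l\cdot2\nu_l=64fG$. Finally, $Z_{j^*}(n)\ge\ip{a^*}{L(n)}$, so the remaining rounds contribute $O(\Lambda^2\omega)$ by Lemma~\ref{lem:pool}. Summing over the phases completes the proof.
\end{proof}

\section{Analysis of the Competitive Ratio: Proof of Theorem~\ref{thm:CR}}\label{sec:CR}
The first item follows from \eqref{eq:short} and \eqref{eq:adLB} with $m=k$. For the second, use the coordinates and the distribution $p_0$ given by John's theorem. Then $\|\cdot\|\le|\cdot|$. Let $\ell=\E\|g\|\ge1/2$, where $g$ is a standard Gaussian vector.

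\paragraph{Lower bound on $N^\sto$.}
The Dvoretzky--Milman theorem \citep[see][]{agm2015} states that such a norm satisfies the hypothesis of Lemma~\ref{lem:general}(b) with $k\ge c\ell^2$, for a universal $c>0$. Since $\epsilon<1/16$, Lemma~\ref{lem:general} gives
\[
N^\sto\ge\max\{d,c^2\ell^4\}=\Omega\big(d+\sqrt d\,\ell^2\big).
\]
It suffices to show that FTRL reaches regret $\epsilon T$ at a horizon $T=O(d\ell^2+d\log d)$.

\paragraph{The algorithm.}
Put $\gamma=\epsilon/2$, $\sigma=\sqrt{dT/\gamma}$ and $\Phi(L)=\E\|L+\sigma g\|$. Assume that $\sqrt{\gamma T/d}\ge1+\sqrt{2\log d}$. Let $x_t=\nabla\Phi(\sum_{s<t}\hat\theta_s)$, which is \eqref{eq:FTRL} with the convex conjugate of $\Phi$ as regularizer. With probability $\gamma$, play $b\sim p_0$ and set $\hat\theta_t=(d/\gamma)y_tb$. Otherwise, play an action with mean $x_t$ and set $\hat\theta_t=0$.

The estimate is unbiased, $\Phi\ge\|\cdot\|$ and $\Phi(0)=\sigma\ell$. Hence, in any adaptive environment,
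\[
R_T\le\gamma T+\sigma\ell+\E\sum_{t\le T}D_t,
\]
where $D_t$ is the Bregman divergence of $\Phi$ along the step $\hat\theta_t$.

\paragraph{Stability.}
Gaussian integration by parts gives $\tr\nabla^2\Phi\le\ell/\sigma$. For a unit vector $b$ and any $L$, we can write
\[
b^\top\nabla^2\Phi(L+sb)\,b=\int\varphi(z-s)\,\mu(\mathrm dz).
\]
Here $\varphi$ is the density of $N(0,\sigma^2)$. The measure $\mu$ is the second derivative of the convex $1$-Lipschitz function $z\mapsto\E\|L+zb+\sigma g_\perp\|$, where $g_\perp$ is the component of $g$ orthogonal to $b$. It is nonnegative and has mass at most $2$.

Let $|s|\le d/\gamma$. If $|z|\le\sigma^2\gamma/d$, then $\varphi(z-s)\le e\,\varphi(z)$. Otherwise, the assumption on $T$ gives $|z-s|\ge\sigma\sqrt{2\log d}$, so $\varphi(z-s)\le1/(2d\sigma)$. Thus
\[
b^\top\nabla^2\Phi(L+sb)\,b\le e\,b^\top\nabla^2\Phi(L)\,b+\frac1{d\sigma}.
\]
Taylor's theorem and $\E bb^\top=I/d$ now give
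\[
\E_{t-1}D_t\le\frac\gamma2\Big(\frac d\gamma\Big)^2\frac{e\ell+1}{d\sigma}\le\frac{3d\ell}{\gamma\sigma}.
\]
We conclude that $R_T\le\gamma T+4\ell\sqrt{dT/\gamma}$. For a suitable $T=O(d(\ell^2+\log d)/\epsilon^3)$, this is at most $\epsilon T$ and the assumption on $T$ holds. \qed

\end{document}
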